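# When Subspace Sampling Is Document Frequency

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Subspace sampling selects features by their leverage scores and has provable guarantees. Document frequency merely counts, yet on text it does about as well. We ask whether the two are the same score. For term-document matrices with independent sparse entries they essentially are, once the documents are suitably weighted. The weights are found by a logarithmic number of passes over the nonzero entries, without solving a linear system. Our first theorem assumes only that each entry is zero with constant probability. It shows that weighted document frequencies dominate all ridge leverage scores, and that sampling by them attains the classification guarantee and the feature count of ridge leverage sampling. Our second theorem shows that in a sparse corpus with a rich vocabulary, a term of weighted frequency $x$ has leverage $x/(1+x)$, up to a small total error. This holds for every topic structure and every regularization parameter, including zero.

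**General Terms:** Algorithms, Theory

**Keywords:** Feature Selection, Leverage Scores, Document Frequency, Matrix Scaling

## 1. INTRODUCTION

Scores for selecting the terms of a text classifier come in two kinds. Some, such as Document Frequency (DF), look at one term at a time. They are cheap and work well in experiments [20]. Others, such as leverage scores, depend on the linear relations among all the terms. They carry guarantees, but computing them is about as hard as training the classifier.

Dasgupta, Drineas, Harb, Josifovski and Mahoney [9] proved that sampling by leverage scores, which they call Subspace Sampling (SS), preserves the output of Regularized Least Squares Classification (RLSC). In their experiments, DF and Weight-based Sampling (WS, sampling by squared row norms) did nearly as well. They also measured the Hellinger distance between the WS and SS distributions, and found that it shrinks as more singular vectors are used.

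Why should a count reproduce a function of the singular vectors? We show that sparsity and independence force it to, provided that each document is counted with the right weight. Our contributions are the following.

- We give an iteration that finds document weights from the squared entries of the matrix. Its starting point is WS, and each step is one pass over the data.

- We prove that the resulting scores bound every ridge leverage score from above, whenever the entries are independent and each is zero with probability at least $\gamma$. No moments are assumed. In particular, this covers an *arbitrary* matrix from which each entry has been deleted with probability $\gamma$. For constant $\gamma$, feature selection then takes nearly linear time, with only logarithmic dependence on the regularization parameter.

- We prove an asymptotically exact formula for the leverage scores, with a normalized error that does not depend on the dimensions. For a balanced binary corpus it reads
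$$\text{leverage of a term}\;\approx\;\frac{\mathrm{DF}}{\mathrm{DF}+s},$$
where $s$ is one number for the whole corpus.

- We show that the weights are needed. On a corpus of $d$ documents for which our scores keep $O(d\log d)$ features, sampling by DF or WS must keep $\Omega(d^2/\log d)$.

## 2. BACKGROUND AND RELATED WORK

### 2.1 Background

Let $A\in\mathbb R^{n\times d}$ be the term-document matrix. The index $i$ always denotes a term and $j$ a document. We write $a_i\in\mathbb R^d$ for the $i$th row and put $K=A^TA$. Given labels $y$ and $\lambda>0$, RLSC classifies a query $q\in\mathbb R^n$ by the sign of
$$f(q)=q^TA(K+\lambda I)^{-1}y .$$

The algorithm of [9] keeps each term independently with some probability $\tilde p_i$. Let $S$ be diagonal, with $S_{ii}=1/\tilde p_i$ if term $i$ is kept and $S_{ii}=0$ otherwise. The classifier trained on the selected terms is
$$\tilde f(q)=q^TSA(\tilde K+\lambda I)^{-1}y,\qquad \tilde K=A^TSA .$$

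The ridge leverage scores and the effective dimension are
$$\tau_i^\lambda=a_i^T(K+\lambda I)^{-1}a_i,\qquad d_\lambda=\sum_i\tau_i^\lambda\le d .$$
Their limits $\tau_i^0$ as $\lambda\to0$ are the ordinary leverage scores, which SS uses.

We assume that the entries of $A$ are independent, but each may have its own unknown law. The mean of $A$ may have any rank. After conditioning on the latent variables, this includes Bernoulli naive Bayes models and topic models with Poisson document lengths.

### 2.2 Related Work

Paul and Drineas [15] extended the analysis of [9] to deterministic selection. Ridge leverage scores [1, 7] replace $d$ by $d_\lambda$ in the number of features. The fast worst-case algorithms for these scores and for subspace embeddings [4, 6, 7] pay an additive polynomial in the dimension, such as $d^\omega$. Iterative solvers pay a power of the condition number instead. Nearly linear time is known for special families, notably graph Laplacians [17]. Theorem 1 adds the family of all matrices with independent entries that vanish with constant probability.

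Our iteration is a variant of Sinkhorn scaling [16]. With squared entries replaced by variances, its fixed-point equation is the Dyson equation of random matrix theory. Hachem, Loubaton and Najim [12] treat bounded variance profiles at fixed regularization. Alt, Erdős and Krüger [2] prove entrywise laws for centered matrices with uniformly small variances and an irreducibility condition. Dobriban and Sheng [10] treat elliptical models. Arbitrary profiles are covered by the Gaussian comparison theorems of [3], and extreme singular values of sparse inhomogeneous matrices by [11].

Those results describe a matrix through its law. Theorem 2 uses only the observed entries, which matters because the frequency of a rare term does not concentrate. It also needs no centering, no comparability between rows and no lower bound on $\lambda$. We know of no earlier result with these properties. Closest in spirit are the scaling of count matrices to standardize their noise [14], and the use of resolvent diagonals to estimate variances [13], which runs in the direction opposite to ours.

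Several ideas in the proofs come from elsewhere. Reducing the weight of a few rows to make a matrix incoherent appears in [6]. That random deletion acts in expectation as a diagonal regularizer is familiar from dropout [19]. Lemma 4 uses a telescoping argument in the manner of [5]. Lemma 7 is an instance of the principle that monotone conservative maps contract in $\ell_1$ [8].

## 3. OUR MAIN ALGORITHM

For positive document weights $c\in\mathbb R^d$, define the *weighted document frequency* of term $i$ as
$$x_i(c)=\sum_j c_jA_{ij}^2 .$$
Constant weights give the WS score, and for a binary matrix they give DF. Figure 1 shows how we choose $c$. A step discounts the frequent terms, and then weights each document inversely to its discounted length.

> **Input:** $A\in\mathbb R^{n\times d}$; $\lambda>0$; $L\ge1$; an integer $T\ge1$.
>
> **Output:** document weights $c^{(T)}$ and term scores $x_i(c^{(T)})$.
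>
> Set $c_j^{(0)}=1/\lambda$ for all $j$.
>
> **for** $t=0,\dots,T-1$ **do**
>
> $\qquad w_i^{(t)}=1\big/\big(1+L\,x_i(c^{(t)})\big)$ for all $i$;
>
> $\qquad c_j^{(t+1)}=1\big/\big(\lambda+\sum_i w_i^{(t)}A_{ij}^2\big)$ for all $j$.
>
> **end**

**Figure 1: The Weighting Algorithm.**

Each step takes time linear in the size of the sparse input. The number of steps needed depends logarithmically on
$$\rho=1+\frac1\lambda\max_j\sum_iA_{ij}^2 .$$
For documents of unit length, $\rho=1+1/\lambda$.

## 4. OUR MAIN THEOREMS

The first theorem says that the scores can replace leverage scores in the algorithm of [9]. We write a query as $q=A\alpha+\beta$ with $A^T\beta=0$.

**THEOREM 1.** *Let the entries of $A$ be independent, with $\Pr[A_{ij}=0]\ge\gamma>0$. Let $\lambda>0$ and $\epsilon\in(0,1/2]$. Run the Weighting Algorithm with $L=16\gamma^{-1}\ln(200d)$ and $T\ge\log_2\rho$. Let $c$ and $x$ be its output, and put $\tilde p_i=\min\{1,Lx_i/\epsilon^2\}$.*

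*(a) With probability at least 0.99,*
$$(K+\lambda I)^{-1}\preceq\frac4\gamma\operatorname{diag}(c),\qquad\text{and hence}\qquad \tau_i^\lambda\le\frac4\gamma x_i\quad\text{for every } i .$$

*(b) Always $\sum_i\tilde p_i\le4Ld/\epsilon^2$. With probability at least 0.98,*
$$\sum_i\tilde p_i=O\!\left(\frac{\mathbf E[d_\lambda]\log(2d)}{\gamma^2\epsilon^2}\right).$$

*(c) Let $y$ and $q$ be chosen before the terms are sampled. With probability at least 0.97,*
$$(1-\epsilon)(K+\lambda I)\preceq\tilde K+\lambda I\preceq(1+\epsilon)(K+\lambda I)\tag{1}$$
*and*
$$|\tilde f(q)-f(q)|\le2\epsilon\|\alpha\|_2\|y\|_2+5\epsilon\|\beta\|_2\sqrt{y^T(K+\lambda I)^{-1}y}.\tag{2}$$

Up to constants, (2) implies the additive bound of [9] for $\lambda>0$. The step from (a) to (c) is standard. The content of the theorem is that one diagonal matrix satisfies both (a) and (b).

The second theorem identifies the leverage scores themselves. For positive $c$, put
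$$\hat\tau_i(c)=\frac{x_i(c)}{1+x_i(c)},\qquad \Delta_\lambda(c)=\sum_j\left|\,c_j\Big(\lambda+\sum_i\frac{A_{ij}^2}{1+x_i(c)}\Big)-1\right| .$$
The *imbalance* $\Delta_\lambda(c)$ can be computed in one pass. It vanishes exactly at a fixed point of the algorithm with $L=1$.

Let $V_{ij}=\mathbf EA_{ij}^2$ and $\mu_i=\sum_jV_{ij}$. For a binary matrix, $\mu_i$ is the expected DF. For $s\ge1$, call the model *$s$-rich* if
$$\sum_i\frac{V_{ij}}{\mu_i+s}\ge1\quad\text{for every document }j.\tag{3}$$
A binary model is $s$-rich if each document contains, on average, at least $2s$ terms of expected DF at most $s$. Thus (3) is a document-by-document form of the usual assumption $n\gg d$.

**THEOREM 2.** *Let the entries of $A$ be independent, with $|A_{ij}|\le1$ and $\Pr[A_{ij}\ne0]\le\delta\le 1$, and let the model be $s$-rich. Put $\eta=\max\{\delta^{1/6},s^{-1/3}\}$. For each $\lambda\ge0$ there is a random variable $\mathcal E_\lambda\ge0$, with $\mathbf E\,\mathcal E_\lambda\le83\eta d$, such that for all positive $c$ simultaneously,*
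$$\|\tau^\lambda-\hat\tau(c)\|_1\le\Delta_\lambda(c)+\mathcal E_\lambda .$$

**COROLLARY 3.** *Under the hypotheses of Theorem 2:*

*(a) The output $c$ of $T$ steps with $\lambda=L=1$ satisfies*
$$\tfrac1d\,\mathbf E\|\tau^0-\hat\tau(c)\|_1\le88\eta+(1+n)^{1/T}-1 .$$

*(b) If $A$ is binary and the model is balanced, meaning that equality holds in (3) for every $j$, then*
$$\frac1d\,\mathbf E\sum_i\left|\tau_i^0-\frac{\mathrm{DF}_i}{\mathrm{DF}_i+s}\right|\le85\eta .$$

The model is balanced, for example, if the symmetries of $V$ act transitively on the documents and $s$ solves $\sum_i\mu_i/(\mu_i+s)=d$. In the balanced case, the $r$ terms of highest DF have total leverage within $85\eta d$ of the best $r$ terms, in expectation.

These bounds apply to the distance measured in [9]. If $A$ has rank $d$, the squared Hellinger distance between SS and the normalized vector $\hat\tau$ is at most $2\|\tau^0-\hat\tau\|_1/d$. Using only $k$ singular vectors adds at most $2(1-k/d)$ to this bound, since the rank-$k$ scores are at $\ell_1$ distance $d-k$ from $\tau^0$.

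Stop words need not obey the hypotheses. Appending $m$ arbitrary rows can only lower the other leverage scores, and cannot lower the total. So giving these rows the score 1 adds at most $m$ to the error in Theorem 2.

## 5. PROOF OF OUR MAIN THEOREMS

### 5.1 Convergence of the iteration

Write one step as $c\mapsto\Phi(c)$. The map $\Phi$ is nondecreasing in every coordinate, and $c^{(1)}\le c^{(0)}$. Hence $c^{(t)}$ is nonincreasing in $t$. Since $w_i^{(t)}\le1$, we also have $c^{(t)}\ge c^{(0)}/\rho$. Put
$$\hat d=\sum_j\big(1-\lambda c_j^{(T)}\big)\le d,\qquad x_i^{(t)}=x_i(c^{(t)}),\qquad u_i^{(t)}=\frac{x_i^{(t)}}{1+Lx_i^{(t)}} .$$

**LEMMA 4.** *For every matrix $A$, $\sum_iu_i^{(T)}\le\rho^{1/T}\hat d$. If $L=1$, then $\Delta_\lambda(c^{(T)})\le(\rho^{1/T}-1)d$.*

*Proof.* Zero rows may be ignored. For $t<T$ we have $u_i^{(T)}\le u_i^{(t)}$, so
$$\sum_iu_i^{(T)}\frac{x_i^{(t+1)}}{x_i^{(t)}}\le\sum_iw_i^{(t)}x_i^{(t+1)}=\sum_j\big(1-\lambda c_j^{(t+1)}\big)\le\hat d .$$
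For each $i$, the $T$ ratios on the left have product at least $1/\rho$. Their arithmetic mean is therefore at least $\rho^{-1/T}$. Averaging over $t$ proves the first claim.

If $L=1$, the quantity inside the $j$th absolute value in $\Delta_\lambda(c^{(T)})$ is $c_j^{(T)}/\Phi_j(c^{(T)})-1\ge0$. Summing gives $\Delta_\lambda(c^{(T)})=\sum_iu_i^{(T)}-\hat d$. ∎

### 5.2 Quadratic forms in sparse vectors

The first lemma says that a vector keeps its variance in every direction even after we divide by its own length.

**LEMMA 5.** *Let $a$ have independent coordinates, each zero with probability at least $\gamma$. Let $w=1/(1+\sum_jb_ja_j^2)$ with fixed $b_j>0$. Then*
$$\mathbf E[w\,aa^T]\succeq\gamma\operatorname{diag}\big(\mathbf E[wa_j^2]\big).$$

*Proof.* We have $w=\int_0^\infty e^{-t}\prod_je^{-tb_ja_j^2}\,dt$. For $t>0$, let $\mathbf E_t$ be expectation under the law of $a$ tilted by $\prod_je^{-tb_ja_j^2}$. Under this law the coordinates are independent and have finite moments. Each is still zero with probability at least $\gamma$, because the tilt is largest at zero.

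By Cauchy–Schwarz, $(\mathbf E_ta_j)^2\le(1-\gamma)\mathbf E_ta_j^2$. So for every $z$,
$$\mathbf E_t(z^Ta)^2\ge\sum_jz_j^2\operatorname{Var}_t(a_j)\ge\gamma\sum_jz_j^2\,\mathbf E_ta_j^2 .$$
Multiply by $e^{-t}\,\mathbf E\prod_je^{-tb_ja_j^2}$ and integrate over $t$. ∎

**LEMMA 6.** *Let $b$ have bounded independent coordinates, each nonzero with probability at most $\delta\le1$. Let $N$ be a fixed symmetric matrix with zero diagonal. Then*
$$\mathbf E|b^TNb|\le7\sqrt\delta\,\|N\|_2\,\mathbf E\|b\|_2^2 .$$

*Proof.* Assume $\|N\|_2=1$. Put $\sigma=\mathbf E\|b\|_2^2$, $m=\mathbf Eb$ and $\xi=b-m$. By Cauchy–Schwarz, $\|m\|_2^2\le\delta\sigma$. So $m^TNm+2m^TN\xi$ contributes at most $3\sqrt\delta\,\sigma$.

Let $\zeta=b-b'$, where $b'$ is an independent copy of $b$. Since $N$ has zero diagonal, $\mathbf E[\zeta^TN\zeta\mid b]=\xi^TN\xi$. It therefore suffices to bound $\mathbf E|\zeta^TN\zeta|$.

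Given the absolute values of the coordinates of $\zeta$, their signs are independent and uniform. The conditional second moment of $\zeta^TN\zeta$ is thus
$$2\sum_{k\ne l}N_{kl}^2\zeta_k^2\zeta_l^2\le2\sum_k\zeta_k^4\sum_{l\ne k}N_{kl}^2\mathbf 1[\zeta_l\ne0].$$
Take square roots term by term, and use independence, $\Pr[\zeta_l\ne0]\le2\delta$ and $\sum_lN_{kl}^2\le1$. This gives
$$\mathbf E|\zeta^TN\zeta|\le\sqrt2\,\sqrt{2\delta}\,\sum_k\mathbf E\zeta_k^2\le4\sqrt\delta\,\sigma .\qquad∎$$

### 5.3 Proof of Theorem 1

We use the matrix Chernoff inequality [18, Theorem 1.1]. Let $X$ be a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $B$. Let $\mu_-$ and $\mu_+$ be the least and greatest eigenvalues of $\mathbf EX$. For $0\le t\le1$,
$$\Pr[\lambda_{\min}(X)\le(1-t)\mu_-]\le de^{-t^2\mu_-/(2B)},\qquad \Pr[\lambda_{\max}(X)\ge(1+t)\mu_+]\le de^{-t^2\mu_+/(3B)}.\tag{4}$$
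Deterministic summands may have any norm, since they can be split into small pieces.

**A deterministic comparison point.** Put $w_i(c)=1/(1+Lx_i(c))$ and
$$\Psi_j(c)=\tfrac12\Big(\lambda+\mathbf E\sum_iw_i(c)A_{ij}^2\Big)^{-1}.$$
The expectation is finite because $c_jw_i(c)A_{ij}^2\le\min\{c_jA_{ij}^2,1/L\}$. By this bound and dominated convergence, $\Psi$ is continuous, and $\Psi(t\mathbf 1)\ge t\mathbf 1$ for small $t>0$. As $\Psi$ is nondecreasing, it maps $[t,1/(2\lambda)]^d$ to itself. So it has a fixed point $c^*$, which is not random.

Let $C=\operatorname{diag}(c^*)$, and define
$$z_i=\sqrt{w_i(c^*)}\,C^{1/2}a_i,\qquad Y=\sum_iz_iz_i^T,\qquad \pi_j=\mathbf EY_{jj}.$$
The $z_i$ are independent, and $\|z_i\|_2^2\le1/L$. The fixed-point equation says that $\lambda c_j^*+\pi_j=1/2$. By Lemma 5,
$$\mathbf Ez_iz_i^T\succeq\gamma\operatorname{diag}(\mathbf Ez_{ij}^2),\qquad\text{so}\qquad \lambda C+\mathbf EY\succeq\tfrac\gamma2I.\tag{5}$$

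**Part (a).** Let $\mathcal G$ be the event that
$$\lambda C+Y\succeq\tfrac\gamma4I\qquad\text{and}\qquad\lambda c_j^*+Y_{jj}\le1\ \text{ for all } j .$$
Apply (4) to the matrix, and in dimension one to each diagonal entry. The event fails with probability at most $de^{-\gamma L/16}+de^{-L/6}\le0.01$.

The second condition in $\mathcal G$ says that $c^*\le\Phi(c^*)$. Since $c^*\le c^{(0)}$, monotonicity gives $c^*\le c^{(t)}$ for every $t$. Since $w_i\le1$, the first condition gives $C^{1/2}(K+\lambda I)C^{1/2}\succeq(\gamma/4)I$. Hence
$$(K+\lambda I)^{-1}\preceq\tfrac4\gamma C\preceq\tfrac4\gamma\operatorname{diag}(c^{(T)}).$$

**Part (b).** Considering the cases $Lx_i\le1$ and $Lx_i>1$ shows that $\tilde p_i\le2Lu_i^{(T)}/\epsilon^2$. By Lemma 4,
$$\sum_i\tilde p_i\le4L\hat d/\epsilon^2 .$$
This proves the first claim. For the second, we compare $\hat d$ and $d_\lambda$ with $\sum_j\pi_j$.

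On $\mathcal G$ we have $w_i^{(T-1)}\le w_i(c^*)$, so $1-\lambda c_j^{(T)}\le Y_{jj}/(\lambda c_j^*+Y_{jj})$. By Jensen's inequality,
$$\mathbf E[\hat d\,\mathbf 1_{\mathcal G}]\le2\sum_j\pi_j .$$

Next, let $K'=C^{-1/2}YC^{-1/2}\preceq K$ and $G_i=(I+Y-z_iz_i^T)^{-1}$. Using $\lambda I\preceq C^{-1}$ and the Sherman–Morrison formula,
$$d_\lambda\ge\operatorname{tr}K'(K'+\lambda I)^{-1}\ge\operatorname{tr}Y(I+Y)^{-1}=\sum_i\frac{z_i^TG_iz_i}{1+z_i^TG_iz_i}\ge\frac12\sum_iz_i^TG_iz_i .$$
The matrix $G_i$ is independent of $z_i$. Also $(G_i)_{jj}\ge1/(1+Y_{jj})$, whose mean is at least $1/(1+\pi_j)\ge2/3$. With (5), this gives $\mathbf Ed_\lambda\ge(\gamma/3)\sum_j\pi_j$.

Therefore $\mathbf E[\hat d\,\mathbf 1_{\mathcal G}]\le6\,\mathbf Ed_\lambda/\gamma$, and Markov's inequality finishes (b).

**Part (c).** Fix $A$ in $\mathcal G$. Write $R=(K+\lambda I)^{-1}$ and $\tilde R=(\tilde K+\lambda I)^{-1}$. A term with $\tilde p_i=0$ is a zero row. For $0<\tilde p_i<1$, part (a) gives
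$$\tau_i^\lambda/\tilde p_i\le\epsilon^2/(4\ln(200d)).\tag{6}$$
Apply (4) to $R^{1/2}(\tilde K+\lambda I)R^{1/2}$, whose mean is $I$. It shows that (1) fails with probability at most 0.01.

By independence and (6),
$$\mathbf E\|R^{1/2}A^T(S-I)\beta\|_2^2=\sum_i\operatorname{Var}(S_{ii})\beta_i^2\tau_i^\lambda\le\epsilon^2\|\beta\|_2^2/16 .$$
So this norm is at most $2.5\epsilon\|\beta\|_2$ with probability at least 0.99. Finally,
$$\tilde f(q)-f(q)=\lambda\alpha^T(R-\tilde R)y+\beta^T(S-I)A\tilde Ry .$$
Under (1), $\lambda\|R-\tilde R\|_2\le2\epsilon$ and $\|R^{-1/2}\tilde Ry\|_2\le2\|R^{1/2}y\|_2$. These bounds give (2). ∎

### 5.4 Stability of the scaling equations

From now on, $u$ and $v$ denote either terms or documents. For an $n\times d$ matrix $M$, the symbol $M_{uv}$ is the entry joining $u$ and $v$, and it is zero if they are of the same kind. Given a nonnegative vector $\theta$ and a positive vector $g$, define
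$$F_v^\theta(g)=g_v\Big(\theta_v+\sum_uM_{uv}^2g_u\Big).$$

**LEMMA 7.** *For all positive $g$ and $h$,*
$$\sum_v\theta_v|g_v-h_v|\le\sum_v|F_v^\theta(g)-F_v^\theta(h)| .$$

*Proof.* Let $e_v=\operatorname{sign}(g_v-h_v)$. Then
$$\sum_ve_v\big(F_v^\theta(g)-F_v^\theta(h)\big)=\sum_v\theta_v|g_v-h_v|+\sum_{i,j}M_{ij}^2(e_i+e_j)(g_ig_j-h_ih_j).$$
If $e_i+e_j>0$, then $g_i\ge h_i$ and $g_j\ge h_j$. If $e_i+e_j<0$, both inequalities are reversed. So the last sum is nonnegative. ∎

Take $M=A$, $\theta_i=1$ and $\theta_j=\lambda$. Let $g_j=c_j$ and $g_i=1-\hat\tau_i(c)$, and define $h$ from $c'$ in the same way. Then $F_i^\theta(g)=F_i^\theta(h)=1$ for every term, so
$$\|\hat\tau(c)-\hat\tau(c')\|_1\le\Delta_\lambda(c)+\Delta_\lambda(c').\tag{7}$$

### 5.5 Proof of Theorem 2

By (7), it is enough to treat one choice of weights. We rescale the matrix, and add a small ridge to the terms as well as the documents. We then exhibit two approximate solutions of the scaling equations, compare them by Lemma 7, and remove the ridge.

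**Rescaling.** Consider one step of the algorithm with $L=1$ and with $V_{ij}$ in place of $A_{ij}^2$. By monotonicity and (3), it maps $[1/(\lambda+n),1/s]^d$ to itself. Let $\bar c$ be a fixed point, and put
$$\theta_i=\Big(1+\sum_jV_{ij}\bar c_j\Big)^{-1},\qquad\theta_j=\lambda\bar c_j,\qquad M_{ij}=\sqrt{\theta_i\bar c_j}\,A_{ij}.$$
Let $X_v=\sum_uM_{uv}^2$ and $\sigma_v=\mathbf EX_v$. Then
$$\theta_v+\sigma_v=1,\qquad\sum_i\sigma_i=\sum_j\sigma_j\le d,\qquad M_{ij}^2\le\frac1s,\qquad\operatorname{Var}X_v\le\frac{\sigma_v}s.\tag{8}$$
The enlarged ridge is $\theta'_v=\theta_v+\eta\sigma_v$. It is deterministic, and $\theta'_v\ge\eta$.

**Step 1: a solution built from frequencies.** Put $h_j=1$ and $h_i=1/(\theta'_i+X_i)$. Then $F_i^{\theta'}(h)=1$, and
$$F_j^{\theta'}(h)-1=\eta\sigma_j+(X_j-\sigma_j)+\sum_iM_{ij}^2(h_i-1).$$
We have $|h_i-1|\le h_i(|X_i-\sigma_i|+\eta\sigma_i)$ and $X_ih_i\le1$. Hence
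$$\sum_v|F_v^{\theta'}(h)-1|\le2\eta d+\sum_j|X_j-\sigma_j|+\sum_iX_ih_i|X_i-\sigma_i| .$$
By Jensen's inequality, $\mathbf E(X_ih_i)^2\le\mathbf E[X_i/(\theta_i+X_i)]\le\sigma_i$. Cauchy–Schwarz and (8) now give
$$\mathbf E\sum_v|F_v^{\theta'}(h)-1|\le2\eta d+2d/\sqrt s\le4\eta d.\tag{9}$$
The same calculation with $\theta$ in place of $\theta'$ gives, for every $\lambda\ge0$,
$$\mathbf E\,\Delta_\lambda(\bar c)\le2d/\sqrt s\le2\eta d.\tag{10}$$

We also need a bound on $P=\eta\sum_v\sigma_vh_v$. Always $h_i\le1/\eta$. The event $h_i>2$ forces $X_i<\sigma_i-1/2$, which has probability at most $4/s$ by Chebyshev's inequality. Therefore
$$\mathbf EP\le\eta d+(2\eta+4/s)d\le7\eta d.\tag{11}$$

**Step 2: a solution built from inverses.** Assume for now that $\lambda>0$. For a positive vector $\phi$, let $D_1$ and $D_2$ be the diagonal matrices of its term and document coordinates. Define
$$Q(\phi)=(D_1+MD_2^{-1}M^T)^{-1},\qquad R(\phi)=(D_2+M^TD_1^{-1}M)^{-1}.$$
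Let $g(\phi)$ list the diagonal entries of both matrices, and put $m_v(\phi)=\phi_vg_v(\phi)$.

With $W=D_1^{-1/2}MD_2^{-1/2}$, the $m_v(\phi)$ are the diagonal entries of $(I+WW^T)^{-1}$ and $(I+W^TW)^{-1}$. Hence
$$\sum_i(1-m_i(\phi))=\sum_j(1-m_j(\phi))\le d.\tag{12}$$
For $\phi=\theta$ we have $W=A/\sqrt\lambda$, so $m_i(\theta)=1-\tau_i^\lambda$.

Let $g=g(\theta')$ and fix $v$. If $v$ is a term, let $b$ be its row of $M$, and let $G$ be $R(\theta')$ computed without that row. If $v$ is a document, let $b$ be its column, and let $G$ be $Q(\theta')$ computed without that column. In both cases $G$ is independent of $b$, and $0\preceq G\preceq I/\eta$.

The Woodbury and Sherman–Morrison formulas give
$$g_v=\frac1{\theta'_v+b^TGb}\le\frac1\eta,\qquad g_u=G_{uu}-g_v(Gb)_u^2$$
for every $u$ of the other kind. Let $N$ be the off-diagonal part of $G$. Then
$$1-F_v^{\theta'}(g)=g_v\,b^TNb+g_v^2\sum_ub_u^2(Gb)_u^2 .$$

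The matrix $N$ is a difference of two matrices lying between $0$ and $I/\eta$, so $\|N\|_2\le1/\eta$. By Lemma 6, the first term has expected absolute value at most $7\sqrt\delta\,\sigma_v/\eta^2$. By (8), the second is at most
$$\frac{g_v^2\|Gb\|_2^2}s\le\frac{g_v\,b^TGb}{\eta^2s}=\frac{1-m_v(\theta')}{\eta^2s}.$$
Sum over $v$, and use (12) and the definition of $\eta$:
$$\mathbf E\sum_v|F_v^{\theta'}(g)-1|\le\frac{(14\sqrt\delta+2/s)d}{\eta^2}\le16\eta d .$$
Put $Z=\sum_v\theta'_v|g_v-h_v|$. Lemma 7 and (9) yield
$$\mathbf EZ\le20\eta d.\tag{13}$$

**Step 3: removing the ridge.** Let $\theta''$ equal $\theta'$ on the terms and $\theta$ on the documents.

In passing from $\theta'$ to $\theta''$, the matrix $Q$ decreases and $R$ increases. So every $m_i$ decreases, while $m_j(\theta'')\ge\theta_jg_j=m_j(\theta')-\eta\sigma_jg_j$. By (12), the total change over the terms equals the total change over the documents. Hence
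$$\sum_i|m_i(\theta'')-m_i(\theta')|\le\eta\sum_j\sigma_jg_j .$$

In passing from $\theta''$ to $\theta$, the matrix $Q$ increases and $R$ decreases. So every $m_j$ decreases, and by (12) so does $\sum_im_i$. Also, since $g_i(\theta'')\le g_i$,
$$m_i(\theta)\ge\theta_ig_i(\theta'')\ge m_i(\theta'')-\eta\sigma_ig_i .$$
Thus the decreases among the $m_i$ total at most $\eta\sum_i\sigma_ig_i$, and the increases total no more than the decreases.

Combine the two passages, and use $\eta\sigma_v\le\theta'_v$:
$$\sum_i|m_i(\theta)-m_i(\theta')|\le2\eta\sum_v\sigma_vg_v\le2Z+2P.\tag{14}$$

**Conclusion.** By the definition of $Z$, $\sum_i|m_i(\theta')-\theta'_ih_i|\le Z$. Since $X_i=\theta_ix_i(\bar c)$,
$$\big|\theta'_ih_i-(1-\hat\tau_i(\bar c))\big|=\frac{X_i}{\theta_i+X_i}\,\eta\sigma_ih_i\le\eta\sigma_ih_i .$$
With (14), these bounds give $\|\tau^\lambda-\hat\tau(\bar c)\|_1\le3Z+3P$.

Set $\mathcal E_\lambda=3Z+3P+\Delta_\lambda(\bar c)$. Inequality (7) gives the claim for every $c$. By (10), (11) and (13), $\mathbf E\,\mathcal E_\lambda\le83\eta d$.

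For $\lambda=0$, take $\mathcal E_0=\liminf_k\mathcal E_{1/k}$. The inequality passes to the limit for each $c$, and Fatou's lemma bounds the mean. ∎

### 5.6 Proof of Corollary 3

For (a), take the fixed point $\bar c$ at $\lambda=1$. Since $\bar c_j\le1/s$, we have $\Delta_0(\bar c)\le\Delta_1(\bar c)+d/s$. Theorem 2 at $\lambda=0$ and (7) at $\lambda=1$ give
$$\|\tau^0-\hat\tau(c)\|_1\le\mathcal E_0+2\Delta_1(\bar c)+d/s+\Delta_1(c).$$
Now apply (10), and Lemma 4 with $\rho\le1+n$.

For (b), equality in (3) says that $\bar c=\mathbf 1/s$ is a fixed point at $\lambda=0$. For these weights, $\hat\tau_i(\bar c)=\mathrm{DF}_i/(\mathrm{DF}_i+s)$. Apply Theorem 2 and (10). ∎

## 6. TWO EXAMPLES

### 6.1 Document weights are needed

Let $d$ be a large multiple of 4, and put $m=\lceil2\log_2d\rceil$ and $\lambda=1/2$. Each document contains each of its candidate terms independently with probability $1/2$, and $A$ is binary.

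- The first $d/2$ documents share $d/4$ candidates, and each has $m$ private ones.
- Each of the other $d/2$ documents has $d/4+m$ private candidates.

With probability $1-o(1)$, every document contains a private term, so $K\succeq I$. With the same probability, all lengths are $\Theta(d)$ and lie within a factor 2 of one another. Fix such a matrix.

Suppose that (1) holds with $\epsilon=1/2$ and probability at least $1/2$. Whenever it holds, $\tilde K$ is nonsingular, which requires keeping at least $d/4$ private terms from the first group. There are at most $dm/2$ of these, so one of them has $\tilde p_i\ge1/(4m)$.

All the private terms that occur have DF equal to 1. Their WS scores agree within a factor 2, even if the documents are first scaled to unit length. So if $\tilde p_i=\min\{1,rp_i\}$ with $p$ proportional to either score, each of the $\Omega(d^2)$ terms in the second group is kept with probability at least $1/(8m)$.

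The expected number of features is therefore $\Omega(d^2/\log d)$. Theorem 1 keeps $O(d\log d)$.

### 6.2 The exact formula needs sparsity

Let $d=2$ and $\lambda=0$, with independent uniform entries in $\{0,1\}$. This model is balanced, and $s\to\infty$ as $n\to\infty$. We have
$$K/n\to\tfrac14\begin{pmatrix}2&1\\1&2\end{pmatrix}.$$
So the rows $(1,0)$, $(0,1)$ and $(1,1)$ all have leverage $(1+o(1))\,8/(3n)$, although the last has twice the DF of the others. Constant density is enough for the upper bound of Theorem 1, but not for the formula of Theorem 2.

## 7. CONCLUSIONS

When term occurrences are sparse and independent given the topics, the leverage scores are governed by the magnitudes of the entries. This offers an explanation for the agreement observed in [9], and it gives a count-based score the guarantee of subspace sampling.

The theorems concern a probabilistic model. They do not cover every fixed matrix, and we have not tested the scores on real corpora. The constants and exponents in Theorem 2 are not optimized, and the best rate is open. It is also open what replaces the formula when $s$ stays bounded, and whether the rank-$k$ scores obey a similar law when $k$ is a fixed fraction of $d$.

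## 8. REFERENCES

[1] A. El Alaoui and M.W. Mahoney. Fast randomized kernel ridge regression with statistical guarantees. In *NIPS*, 2015.

[2] J. Alt, L. Erdős, and T. Krüger. Local law for random Gram matrices. *Electronic Journal of Probability*, 22, 2017.

[3] T. Brailovskaya and R. van Handel. Universality and sharp matrix concentration inequalities. *Geometric and Functional Analysis*, 34, 2024.

[4] S. Chenakkod, M. Dereziński, X. Dong, and M. Rudelson. Optimal embedding dimension for sparse subspace embeddings. In *STOC*, 2024.

[5] M.B. Cohen, B. Cousins, Y.T. Lee, and X. Yang. A near-optimal algorithm for approximating the John ellipsoid. In *COLT*, 2019.

[6] M.B. Cohen, Y.T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. In *ITCS*, 2015.

[7] M.B. Cohen, C. Musco, and C. Musco. Input sparsity time low-rank approximation via ridge leverage score sampling. In *SODA*, 2017.

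[8] M.G. Crandall and L. Tartar. Some relations between nonexpansive and order preserving mappings. *Proceedings of the AMS*, 78, 1980.

[9] A. Dasgupta, P. Drineas, B. Harb, V. Josifovski, and M.W. Mahoney. Feature selection methods for text classification. In *KDD*, 2007.

[10] E. Dobriban and Y. Sheng. Distributed linear regression by averaging. *Annals of Statistics*, 49, 2021.

[11] I. Dumitriu and Y. Zhu. Extreme singular values of inhomogeneous sparse random rectangular matrices. *Bernoulli*, 30, 2024.

[12] W. Hachem, P. Loubaton, and J. Najim. Deterministic equivalents for certain functionals of large random matrices. *Annals of Applied Probability*, 17, 2007.

[13] B. Landa and Y. Kluger. The Dyson equalizer: adaptive noise stabilization for low-rank signal detection and recovery. Preprint, 2023.

[14] B. Landa, T.T.C.K. Zhang, and Y. Kluger. Biwhitening reveals the rank of a count matrix. *SIAM Journal on Mathematics of Data Science*, 4, 2022.

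[15] S. Paul and P. Drineas. Feature selection for ridge regression with provable guarantees. arXiv:1506.05173, 2015.

[16] R. Sinkhorn. A relationship between arbitrary positive matrices and doubly stochastic matrices. *Annals of Mathematical Statistics*, 35, 1964.

[17] D.A. Spielman and N. Srivastava. Graph sparsification by effective resistances. *SIAM Journal on Computing*, 40, 2011.

[18] J.A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.

[19] S. Wager, S. Wang, and P. Liang. Dropout training as adaptive regularization. In *NIPS*, 2013.

[20] Y. Yang and J.O. Pedersen. A comparative study on feature selection in text categorization. In *ICML*, 1997.
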